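# FINITE-SAMPLE CONFIDENCE SETS FOR A MONOTONE FAILURE RATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Consider an uncensored sample of size $n$ from a continuous life distribution $F$ with increasing failure rate (IFR) $r$. Write $\bar F=1-F$, and fix an age $\xi$ with $0<F(\xi)<1$. Prakasa Rao [18] proved that, when $r'(\xi)>0$, the maximum likelihood estimator $\hat r_n$ (see [16]) satisfies

$$\Big\{\frac{n\bar F(\xi)}{4r(\xi)r'(\xi)}\Big\}^{1/3}\{\hat r_n(\xi)-r(\xi)\}\ \to\ \arg\max_s\{W(s)-s^2\}\tag{1.1}$$

in distribution, where $W$ is a two-sided Wiener process.

The practical purpose of such a theorem is to set confidence limits for $r(\xi)$. But (1.1) needs a large sample and an unknown derivative, and it fails for the exponential distribution. We ask whether monotonicity alone can give confidence limits that hold for every $n$ and lose nothing in order of magnitude.

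We show that it can. We construct an explicit set $\mathcal C$ from two binomial tail ratios, with no bandwidth, sample splitting or simulation. It has the following properties.

(a) It contains $r(\xi)$ with probability at least $1-\alpha$, for every $n$ and every continuous IFR distribution (Theorem 4.3). For the exponential distribution the coverage tends to exactly $1-\alpha$ (Theorem 6.1).

(b) Measure the size of a set by its Lebesgue measure on the logarithmic scale, truncated at one, and let $\alpha\le\frac14$. For every $n$, $\xi$ and $F$, the expected size of $\mathcal C$ is within an absolute constant factor of that of any confidence set valid over the IFR class. This includes sets designed to be small at that particular $F$ (Theorem 5.3).

(c) If $r(\xi+t)-r(\xi)\sim A\operatorname{sgn}(t)|t|^\kappa$ with $A,\kappa>0$, the smallest interval containing $\mathcal C$ has length $O_p(n^{-\kappa/(2\kappa+1)})$, and the rescaled set has an explicit limit (Theorem 6.2). Under the hypotheses of (1.1) the rate is $n^{-1/3}$, with no logarithm. If $r$ is constant near $\xi$, it is $n^{-1/2}$.

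The set $\mathcal C$ may have gaps. Its convex hull inherits the coverage guarantee, but (b) concerns the set itself. We do not optimize the constant in (b).

Several methods avoid estimating $r'(\xi)$. Banerjee [2] and Nane [17] invert the likelihood ratio test of Banerjee and Wellner [3]. Deng, Han and Zhang [9] normalize by a block length of the isotonic estimator. The methods of [7] and [15] allow an unknown degree of flatness. All of these guarantees are asymptotic and require local regularity.

Finite-sample limits for quantiles and means of IFR distributions go back to Barlow and Proschan [4]. Finite-sample bands for monotone densities and regressions are given in [12] and [10]; being simultaneous, they lose a logarithmic factor at a point. The closest work is that of Cai, Low and Xia [6], who introduced the benchmark used in (b). They attained it up to a constant, with intervals, in Gaussian white noise and Gaussian regression, by selecting among dyadic windows. We know of no earlier procedure for a failure rate that has both (a) and (b).

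To test a value $a$, we find on each side of $\xi$ the window in which the sample departs most from the constant rate $a$. Such a search ordinarily calls for a correction that grows with the number of scales examined. Our main step shows that, *given the maximizing window*, the departure is stochastically smaller than a size-biased binomial deviation, whatever the shape of $r$. For large windows the bounding laws become $\chi^2_2$ on the left of $\xi$ and $\chi^2_3$ on the right. A differential inequality between the departure and the variance in its window then yields (b).

Conditioning on a selected constraint is familiar from tests of moment inequalities [1], [8]. For uniform samples, the location of the one-sided Kolmogorov statistic was studied by Birnbaum and Pyke [5]. Our tools are Preston's correlation inequality [20] and the ballot arguments of Takács [22].

Section 2 defines the set. Section 3 contains two volume inequalities, from which coverage is deduced in Section 4. Sections 5 and 6 treat size and limit behaviour. Section 7 proves the coverage and size bounds for decreasing failure rates (DFR).

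**2. Definitions and the confidence set for IFR.** Throughout, $F$ is continuous, $F(0)=0$ and $0<F(\xi)<1$. Put $R=-\log\bar F$. We call $F$ IFR if $R(x)=\int_0^x r$ for a nondecreasing $r$ with values in $[0,\infty]$, and we set $r=0$ on $(-\infty,0)$. At a jump, $r$ may take any value between its one-sided limits. Write

$$\theta=r(\xi)\in(0,\infty),\qquad \nu=n\bar F(\xi),\qquad Y(s)=\#\{i:X_i\ge s\},\qquad N=Y(\xi),$$

where $X_1,\dots,X_n$ is the sample.

Let $B$ be binomial $(K,p)$, with probabilities $b(j;K,p)$. For $d=1,2$ and $x>0$ define

$$G_d(x;K,p)=\frac{E[(B-Kp)^d;\ B-Kp\ge x]}{E[(B-Kp)^d;\ B>Kp]},\tag{2.1}$$

and put $G_d(0;K,p)=1$.

If the failure rate were $a>0$, a fraction $e^{-at}$ of the units entering a window of length $t$ would be expected to survive it. The largest excess of survivors after $\xi$ and the largest excess of failures before $\xi$ are

$$x_+(a)=\max_{t\ge0}\{Y(\xi+t)-e^{-at}N\},\qquad x_-(a)=\max_{0\le t\le\xi}\{e^{-at}Y(\xi-t)-N\}.\tag{2.2}$$

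Each maximum is attained at $t=0$ or where $\xi\pm t$ is an observation. Let $t_\pm$ be the smallest maximizers. For fixed $a$, a positive maximum is almost surely attained only once, since $F$ is continuous. Put

$$K_+=N,\qquad K_-=Y(\xi-t_-),\qquad q_\pm=e^{-at_\pm},\qquad v_\pm=K_\pm q_\pm(1-q_\pm),$$

$$P_+(a)=G_2(x_+;K_+,q_+),\qquad P_-(a)=G_1(x_-;K_-,1-q_-).$$

With $\gamma=1-(1-\alpha)^{1/2}$, the confidence set is

$$\mathcal C=\{a>0:\ P_+(a)>\gamma,\ P_-(a)>\gamma\}.\tag{2.3}$$

REMARK. For $d=1$ the sums in (2.1) telescope, by De Moivre's identity

$$\sum_{j\ge m}(j-Kp)\,b(j;K,p)=Kp(1-p)\,b(m-1;K-1,p).$$

Hence, when $x_->0$, we have $P_-(a)=b(N;K_--1,q_-)/\max_j b(j;K_--1,q_-)$.

**3. Some results on volumes of ordered configurations.** For $c=(c_0,\dots,c_k)$ let

$$S(c)=\{z\in\mathbb R^k:\ c_0<z_1<\dots<z_k,\ \ z_i\le c_i\text{ for }1\le i\le k\}.$$

Volumes in dimension zero equal one.

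LEMMA 3.1. *Suppose that $c\le c'$ coordinatewise and that $S(c)$ and $S(c')$ have positive volume. Then each coordinate is stochastically larger under the uniform distribution on $S(c')$ than under that on $S(c)$.*

PROOF. Preston's inequality ([20]; see also [13]) concerns probability densities $f,g$ on $\mathbb R^k$ such that $f(z)g(z')\le f(z\wedge z')g(z\vee z')$ for all $z,z'$. It states that $\int\varphi f\le\int\varphi g$ for every bounded, coordinatewise nondecreasing $\varphi$. The condition holds here, because $z\in S(c)$ and $z'\in S(c')$ imply $z\wedge z'\in S(c)$ and $z\vee z'\in S(c')$. ∎

LEMMA 3.2. *Let $m\ge0$ be an integer, let $y>m+1$, and suppose $d_i\ge y-i$ for $1\le i\le m+1$. Let $Q_j$ be the volume of $\{z_1>\dots>z_j>0:\ z_i\le d_i\text{ for }i\le j\}$. Then*

$$Q_{m+1}\ \ge\ \frac{y}{m+1}\cdot\frac{y-m-1}{y-m}\;Q_m.$$

PROOF. Integrating out the lowest point gives $Q_{m+1}/Q_m=E\min(z_m,d_{m+1})$. Here $z$ is uniform on the $m$-dimensional set, and $z_0=\infty$. By Lemma 3.1 this ratio is nondecreasing in the $d_i$, so it suffices to treat $d_i=y-i$.

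Let $A_j(x)$ be the volume when the upper bounds, from lowest to highest, are $x,x+1,\dots,x+j-1$. Then $A_j(x)=\int_0^xA_{j-1}(x+1-z)\,dz$, and induction gives Abel's polynomial $A_j(x)=x(x+j)^{j-1}/j!$. Thus $Q_j=(y-j)y^{j-1}/j!$, and equality holds in this case. ∎

LEMMA 3.3. *Let $k\ge0$ be an integer, let $0<L<k+1$, and suppose $\min(i,L)\le c_i\le L$ for $0\le i\le k+1$. Let $V_j$ be the volume of $S(c_0,\dots,c_j)$. Then*

$$V_{k+1}\ \le\ \frac{L}{k+2}\cdot\frac{k+2-L}{k+1-L}\;V_k.$$

PROOF. For $0<u\le1$ and $j+u>L$, let $W_j(u)$ be the volume of

$$\{0<z_1<\dots<z_j:\ z_i\le\min(i-1+u,L)\}.$$

Put $W_j(u)=0$ if $j+u\le L$. We first show that, for $j+1>L$,

$$\int_0^1W_j(u)\,du=\frac{(j+1-L)L^j}{(j+1)!}.\tag{3.1}$$

Let $z_1<\dots<z_j$ be uniform order statistics on $(0,L)$. Put $z_0=0$ and extend the sequence by $z_{i+j+1}=z_i+L$. Define $s_i=i-z_i$ and $\mu_l=\min_{i\ge l}s_i$. The variables

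$$\mu_{l+1}-\mu_l=(\mu_{l+1}-s_l)_+,\qquad 0\le l\le j,$$

have the same distribution, since the $j+1$ spacings are exchangeable. Their sum is $j+1-L$. Hence $E(\mu_1)_+=(j+1-L)/(j+1)$. Moreover $\mu_1=\min_{1\le i\le j+1}s_i\le1$, and $P(\mu_1>1-u)=j!\,W_j(u)/L^j$. Integration over $u$ proves (3.1).

We may assume $V_k>0$. Since $c_{k+1}=L$, we have $V_{k+1}/V_k=E(L-z_k)$, where $z$ is now uniform on $S(c_0,\dots,c_k)$ and $z_0=c_0$. When $k+u>L$, the ratio $W_{k+1}(u)/W_k(u)$ is the same expectation for a set with smaller bounds. Lemma 3.1 therefore gives

$$W_{k+1}(u)\ge (V_{k+1}/V_k)\,W_k(u).$$

This is trivially true when $k+u\le L$. Integrate over $u$ and apply (3.1) to both sides. ∎

**4. Coverage for every sample size.** We use the following standard fact. Let $\pi$ and $\rho$ be distributions on a finite subset of the line, with $\rho>0$ and $\pi/\rho$ nonincreasing. Then $\pi$ is stochastically smaller than $\rho$. Consequently, if $x$ has law $\pi$, then $P\{\rho[x,\infty)\le\gamma\}\le\gamma$.

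The first lemma concerns the one-sided Kolmogorov statistic and does not involve failure rates.

LEMMA 4.1. *Let $U_{(1)}<\dots<U_{(N)}$, $N\ge1$, be the order statistics of a sample from a continuous distribution function $H$, with $H(0)=0$ and $H(u)\ge u$ on $[0,1]$. Let $x=\max_j\{NU_{(j)}-(j-1)\}$, and let $p$ be the order statistic attaining the maximum. Then*

$$P\{G_2(x;N,1-p)\le\gamma\mid p\}\le\gamma.$$

PROOF. Let $m$ be the number of observations below $p$, so that $x=Np-m>0$. The point $p=U_{(m+1)}$ is the maximizer exactly when

$$U_{(m+1-i)}\le p-i/N\quad(1\le i\le m),\qquad U_{(m+1+i)}\le p+i/N\quad(1\le i\le N-1-m).$$

Transform the observations below $p$ by $u\mapsto NH(u)$, and those above it by $u\mapsto NH(u)-Np$. The joint law of $(p,m)$ is then a constant multiple of $\pi_m\,dH(p)$, where

$$\pi_m=Q_mV_{N-1-m},\qquad 0\le m<Np.$$

Here $Q$ and $V$ are the volumes of Section 3, with

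$$d_i=NH(p-i/N),\quad y=Np,\qquad c_i=NH(p+i/N)-Np,\quad L=N(1-p).$$

These bounds do not depend on $m$.

Suppose $m+1<Np$. Since $H(u)\ge u$, Lemma 3.2 applies, and so does Lemma 3.3 with $k=N-m-2$. Together they give

$$\pi_{m+1}\ \ge\ \frac{(N-m)p}{(m+1)(1-p)}\Big(\frac{Np-m-1}{Np-m}\Big)^2\pi_m.$$

The factor on the right is $\rho_{m+1}/\rho_m$ for $\rho_m=(Np-m)^2b(m;N,p)$. Thus $\pi_m/\rho_m$ is a nonincreasing function of $x=Np-m$. The upper tail of $x$ under the normalized weights $\rho$ is $G_2(x;N,1-p)$, and the lemma follows. ∎

LEMMA 4.2. *If $\bar F(s)\le e^{a(\xi-s)}\bar F(\xi)$ for $0\le s\le\xi$, then $P\{P_-(a)\le\gamma\}\le\gamma$.*

PROOF. Only the event $x_->0$ matters. On it, $\sigma=\xi-t_-$ is the observation that maximizes $e^{as}Y(s)$ over $[0,\xi]$. We condition on $\sigma$ and $K=Y(\sigma)$. Put $q=e^{-a(\xi-\sigma)}$, $p=1-q$ and $L=Kp$. For $\sigma\le s\le\xi$ define

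$$\phi(s)=K\{1-e^{-a(s-\sigma)}\},\qquad \psi(s)=K-Kq\,\bar F(s)/\bar F(\xi).\tag{4.1}$$

Both functions equal $L$ at $\xi$, and the hypothesis says that $\psi\ge\phi$.

Let $\sigma_1<\dots<\sigma_k$ be the observations in $(\sigma,\xi)$. The requirement that $\sigma$ beat all earlier ages involves only $\sigma$, $K$ and the $n-K$ earlier observations. It therefore contributes a factor free of $k$. The requirement that $\sigma$ beat all later ages is

$$\phi(\sigma_i)\le i\quad(1\le i\le k),\qquad L<k+1.$$

The map $\psi$ carries $dF$ on $(\sigma,\xi)$ to $\bar F(\xi)/(Kq)$ times Lebesgue measure. Hence the conditional law of $k$ is proportional to

$$\pi_k=\frac{(Kq)^{-k}\,V_k}{(K-1-k)!},\qquad L<k+1\le K,$$

where $V_k$ is formed with $c_i=\psi(\phi^{-1}(\min(i,L)))$. These numbers satisfy $\min(i,L)\le c_i\le L$. With $m=k+1<K$, Lemma 3.3 gives

$$\pi_{k+1}\ \le\ \frac{(K-m)p}{(m+1)q}\cdot\frac{m+1-Kp}{m-Kp}\;\pi_k.$$

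The factor is $\rho_{m+1}/\rho_m$ for $\rho_m=(m-Kp)b(m;K,p)$. Since $x_-=m-Kp$, its conditional upper tail is at most $G_1(\,\cdot\,;K,p)$. ∎

THEOREM 4.3. *Let $F$ be continuous and IFR, with $0<F(\xi)<1$. For every $n\ge1$ and $0<\alpha<1$,*

$$P\{r(\xi)\in\mathcal C\}\ge1-\alpha.$$

*More generally, for any continuous life distribution, $P\{a\in\mathcal C\}\ge1-\alpha$ whenever $a>0$ and*

$$R(s)\ge R(\xi)+a(s-\xi)\quad\text{for all }s\ge0.\tag{4.2}$$

PROOF. If $F$ is IFR, then $R$ is convex and (4.2) holds with $a=r(\xi)$. So assume (4.2).

Condition on the observations below $\xi$. They determine $N$ and $P_-(a)$. For the other $N$ units, the variables $U_i=1-e^{-a(X_i-\xi)}$ are independent. By (4.2) for $s\ge\xi$, their distribution function satisfies $H(u)\ge u$. In Lemma 4.1 we then have $x=x_+$ and $1-p=q_+$. So $P_+(a)>\gamma$ with conditional probability at least $1-\gamma$; this is trivial if $N=0$.

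By (4.2) for $s\le\xi$ and Lemma 4.2, $P\{P_-(a)>\gamma\}\ge1-\gamma$. The coverage is therefore at least $(1-\gamma)^2=1-\alpha$. ∎

**5. Size of the set at each IFR distribution.** In this section $\alpha\le\frac14$ and $\lambda=\log(1/\alpha)$. The size of a set $D\subset(0,\infty)$ is

$$\ell(D)=\min\Big\{1,\int_D\frac{da}{a}\Big\}.$$

For a short interval this is essentially its relative length. The truncation prevents the event that no unit reaches age $\xi$ from making the expected size infinite.

Call a jointly measurable confidence set *valid* if it covers $r(\xi)$ with probability at least $1-\alpha$ for every IFR distribution as in Section 2. Define

$$\omega=\min\Big[1,\ \inf_{0<h\le1}\Big\{\Big|\log\frac{r(\xi+h/\theta)}{r(\xi-h/\theta)}\Big|+\Big(\frac{\lambda}{\nu h}\Big)^{1/2}\Big\}\Big].\tag{5.1}$$

This is the best balance of bias and sampling error for a window chosen with knowledge of $F$.

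LEMMA 5.1. *With $v=Kp(1-p)$, $x>0$ and $d=1,2$,*

$$G_d(x;K,p)\le4\exp\{-x^2/(8v+4x)\}.$$

PROOF. The bound exceeds one if $x<2$, so let $x\ge2$. Write $\pi(z)=P(B-Kp=z)$. For $z>0$ in the support,

$$\frac{\pi(z+1)}{\pi(z)}\le\frac{v-zp}{v+z(1-p)}\le1-\frac{z}{v+z}.$$

Let $j=\lfloor x/2\rfloor\ge x/4$. For $z\ge x$ we have $z-j\ge z/2\ge x/2$. Hence

$$z^d\pi(z)\le4(z-j)^d\pi(z-j)\exp\{-jx/(2v+x)\}.$$

Now sum over $z\ge x$. ∎

Since $\gamma\ge\alpha/2$ and $\log(8/\alpha)\le\frac52\lambda$, the lemma shows that $a\in\mathcal C$ implies $x_\pm^2<20\lambda v_\pm+10\lambda x_\pm$. Therefore, on either side,

$$a\in\mathcal C\ \text{ and }\ x_\pm(a)\ge20\lambda\quad\Longrightarrow\quad x_\pm(a)^2<40\lambda\,v_\pm(a).\tag{5.2}$$

LEMMA 5.2. *For every sample, if $x_+(a_0)\ge20\lambda$, then*

$$\int_{\mathcal C\cap(a_0,\infty)}\frac{da}{a}\le\frac{40\lambda}{x_+(a_0)}.$$

*The same holds with $x_-$ and $(0,a_0)$ in place of $x_+$ and $(a_0,\infty)$.*

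PROOF. As a function of $\log a$, $x_+$ is the maximum of finitely many smooth nondecreasing functions. It is thus nondecreasing and locally Lipschitz. Almost everywhere its derivative is that of the maximizing function, so

$$\frac{dx_+}{d\log a}=K_+q_+\log(1/q_+)\ge v_+.$$

By (5.2), the derivative of $-1/x_+$ with respect to $\log a$ is at least $1/(40\lambda)$ almost everywhere on $\mathcal C\cap(a_0,\infty)$. The total increase of $-1/x_+$ beyond $a_0$ is at most $1/x_+(a_0)$. This proves the first assertion. The second follows in the same way from $-dx_-/d\log a\ge v_-$. ∎

THEOREM 5.3. *There is an absolute constant $A_0$ such that the following holds. For every $n$, every $\alpha\le\frac14$, every continuous IFR distribution $F$ with $0<F(\xi)<1$, and every valid confidence set $\mathcal D$,*

$$E_F\,\ell(\mathcal C)\le A_0\,\omega,\qquad E_F\,\ell(\mathcal D)\ge\omega/32.$$

*In particular, $E_F\,\ell(\mathcal C)\le32A_0\inf_{\mathcal D}E_F\,\ell(\mathcal D)$.*

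PROOF. *Upper bound.* The constants $c,C,A_1$ below are absolute. We may assume $\omega<1$. Choose $h$ for which the expression in braces in (5.1) has a value $w\le2\omega$, and put $t=h/\theta$. Then $\nu h\ge\lambda/w^2$, and $|\log(r/\theta)|\le w$ on $[\xi-t,\xi+t]$. In particular $t\le\xi$.

Let $2w\le s\le1$ and $a=\theta e^{\pm s}$. Let $Z$ be the quantity maximized in the definition of $x_\pm(a)$, evaluated at this $t$. Let $\rho$ be the integral of $r$ over the corresponding window, and let $\nu'$ be the expected number of units entering it. Then

$$\rho\le eh,\qquad at\le eh,\qquad \nu\le\nu'\le e^e\nu,\qquad \pm(at-\rho)\ge h\,|e^{\pm s}-e^{\pm s/2}|\ge\frac{hs}{2e}.$$

Since $Z$ is a sum of $n$ independent terms,

$$EZ=\nu'|e^{-\rho}-e^{-at}|\ge2c\,\nu hs,\qquad \operatorname{Var}Z\le\nu'\{(1-e^{-at})^2+1-e^{-\rho}\}\le C\nu h.$$

By Chebyshev's inequality, outside an event of probability at most $Cw^2/s^2$ (with a new $C$), both $x_+(\theta e^s)$ and $x_-(\theta e^{-s})$ are at least $c\lambda s/w^2$.

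Choose $A_1\ge2$ with $cA_1^2\ge40$. For $s\ge A_1w$ the last bound is at least $40\lambda/s$. By Lemma 5.2, each of the two parts of $\mathcal C$ outside $[\theta e^{-s},\theta e^s]$ then has logarithmic measure at most $s$. Thus

$$P\{\ell(\mathcal C)>4s\}\le Cw^2/s^2\qquad(A_1w\le s\le1).$$

Integration gives $E\,\ell(\mathcal C)\le(4A_1+4C/A_1)w$.

*Lower bound.* We integrate probabilities of covering false values, as in Pratt [19]. Put $h=4\lambda/(\nu\omega^2)$ and $\varepsilon=\omega/8$. If $h\le1$, then (5.1) forces

$$r(\xi+h/\theta)\ge\theta e^{\omega/4}\qquad\text{or}\qquad r(\xi-h/\theta)\le\theta e^{-\omega/4}.$$

In the first case, and also when $h>1$, let $J=(\theta,\theta e^\varepsilon)$. For $a\in J$, replace $r$ by $\max(r,a)$ on $[\xi,\infty)$. In the second case let $J=(\theta e^{-\varepsilon},\theta)$, and replace $r$ by $\min(r,a)$ on $(-\infty,\xi]$. The result $r_a$ is the failure rate of an IFR distribution $F_a$, and $r_a(\xi)=a$.

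The set $I=\{r_a\ne r\}$ is an interval with endpoint $\xi$. On it, $|\log(r_a/r)|\le\varepsilon$ and $r\le\theta e^{1/8}$. If $h\le1$, its length is at most $h/\theta$, so

$$F(I)\le\bar F(\xi)\{\exp(he^{1/8})-1\}\le3h\bar F(\xi).$$

If $h>1$, then $I\subset[\xi,\infty)$, and $F(I)\le3h\bar F(\xi)$ is immediate. The Kullback–Leibler divergence between the laws of the two samples is therefore

$$n\int_I\Big(\frac{r_a}{r}-1-\log\frac{r_a}{r}\Big)dF\le3\varepsilon^2\nu h<\frac\lambda4.$$

Divergence can only decrease when the sample is reduced to the indicator of $\{a\notin\mathcal D\}$. This event has probability at most $\alpha$ under $F_a$. Hence

$$\lambda\,P_F(a\notin\mathcal D)\le\lambda/4+\log2\le3\lambda/4.$$

Finally,

$$E_F\,\ell(\mathcal D)\ge\int_JP_F(a\in\mathcal D)\,\frac{da}a\ge\frac\varepsilon4=\frac{\omega}{32}.\qquad∎$$

**6. Asymptotic distribution of the set for IFR.** Now $F$, $\xi$ and $\alpha\in(0,1)$ are fixed, and $n\to\infty$. Two facts will be used. First, by Lemma 5.1, a value $a$ is excluded from $\mathcal C$ once $x$ and $x^2/v$ on one side both exceed a constant depending only on $\alpha$. Second, the central limit theorem and the boundedness of standardized fourth moments give

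$$G_d(x;K,p)\to P(\chi^2_{d+1}\ge z)\qquad\text{if } v\to\infty\text{ and }x^2/v\to z.\tag{6.1}$$

We also need the joint density of the maximum $M$, its location $T$ and the endpoint of a Wiener process on $[0,1]$ (see [21]). At $(m,t,w)$ it is

$$\frac{m(m-w)}{\pi\{t(1-t)\}^{3/2}}\exp\Big\{-\frac{m^2}{2t}-\frac{(m-w)^2}{2(1-t)}\Big\},\qquad m>\max(0,w).\tag{6.2}$$

Integrating out $w$ shows that $M^2/T$ is $\chi^2_2$. Setting $w=0$ shows that, for the Brownian bridge, $M^2/\{T(1-T)\}$ is $\chi^2_3$. Below, a supremum over an empty set is zero.

THEOREM 6.1. *If $F$ is exponential, then $P(\theta\in\mathcal C)\to1-\alpha$. If $F$ is IFR and $r$ is constant near $\xi$, then $\sup_{a\in\mathcal C}|a-\theta|=O_p(n^{-1/2})$.*

PROOF. Let $F$ be exponential and $a=\theta$. The $U_i$ in the proof of Theorem 4.3 are uniform. By Donsker's theorem, $(N^{-1/2}x_+,\,1-q_+)$ converges in law to the maximum of a Brownian bridge and its location. So $x_+^2/v_+$ is asymptotically $\chi^2_3$, conditionally on the observations below $\xi$.

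On $[0,\xi]$, the process $n^{-1/2}\{e^{\theta s}Y(s)-n\}$ converges in law to $W(e^{\theta s}-1)$. With $\sigma=\xi-t_-$,

$$e^{\theta\xi}x_-=e^{\theta\sigma}Y(\sigma)-e^{\theta\xi}Y(\xi),\qquad e^{2\theta\xi}v_-=n(e^{\theta\xi}-e^{\theta\sigma})\{1+o_p(1)\}.$$

Reversing time, we see that $x_-^2/v_-$ is asymptotically $\chi^2_2$. By (6.1), $P_+(\theta)$ and $P_-(\theta)$ are asymptotically independent and uniform. The coverage tends to $(1-\gamma)^2=1-\alpha$.

For the second assertion, use in (2.2) a fixed window on which $r=\theta$. It gives $x_\pm(\theta\pm un^{-1/2})\ge\{cu-O_p(1)\}n^{1/2}$ for some $c>0$. The functions $x_\pm$ are monotone and $v_\pm\le n$. For large $u$, all values beyond $\theta\pm un^{-1/2}$ are therefore excluded with probability close to one. ∎

Suppose next, as in Wright [23], that for some $A,\kappa>0$,

$$r(\xi+t)-\theta\sim A\operatorname{sgn}(t)|t|^\kappa\qquad(t\to0).\tag{6.3}$$

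Put

$$t_n=\{\theta/(A^2\nu)\}^{1/(2\kappa+1)},\qquad\delta_n=At_n^\kappa,\qquad\sigma_n=\nu\delta_nt_n=(\nu\theta t_n)^{1/2}.$$

Let $W_+$ and $W_-$ be independent Wiener processes. Let $M_\pm(u)$ and $T_\pm(u)$ be the maximum and the maximizer over $s\ge0$ of

$$W_\pm(s)+us-s^{\kappa+1}/(\kappa+1).$$

With $k_j$ the upper $\gamma$ point of $\chi^2_j$, define

$$\mathcal C_\infty=\{u:\ M_+(u)^2<k_3T_+(u),\ \ M_-(-u)^2<k_2T_-(-u)\}.$$

THEOREM 6.2. *Let $F$ be continuous and IFR, with $0<F(\xi)<1$, and assume (6.3). Then:*

(i) $\sup_{a\in\mathcal C}|a-\theta|=O_p(\delta_n)$.

(ii) *The finite-dimensional distributions of the indicator of $(\mathcal C-\theta)/\delta_n$ converge to those of the indicator of $\mathcal C_\infty$. The Lebesgue measure of $(\mathcal C-\theta)/\delta_n$ converges in law to that of $\mathcal C_\infty$.*

PROOF. Constants may now depend on $F$ and $\xi$. Put

$$\bar G(t)=\frac{\bar F(\xi+t)}{\bar F(\xi)},\qquad \mathcal E(t)=Y(\xi+t)-N\bar G(t),\qquad g(t)=R(\xi+t)-R(\xi)-\theta t.$$

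For $a=\theta\pm\beta$, write $\Delta=\beta t-g(\pm t)$. The quantities maximized in (2.2) are

$$Z_+(t)=Ne^{-at}(e^\Delta-1)+\mathcal E(t),\qquad Z_-(t)=N(e^\Delta-1)+e^{-at}\mathcal E(-t).\tag{6.4}$$

The process $\mathcal E(t)$ is the centred increment of $Y$ from $\xi$ to $\xi+t$, minus $(N-\nu)\{\bar G(t)-1\}$. By the invariance principle for local empirical processes, $\mathcal E(\pm t_ns)/\sigma_n$ converge jointly in law to $W_\pm(s)$, uniformly on compact sets. The maximal inequality for the empirical process gives $E\sup_{|t|\le T}\mathcal E(t)^2\le CnT$. Summing over $T=2^jt_n$, we obtain

$$|\mathcal E(\pm t_ns)|\le B_n\sigma_n(1+s)^{3/4}\quad\text{for all }s\ge0,\qquad B_n=O_p(1).\tag{6.5}$$

*Long windows.* Choose $t_0<\xi$ so that $g(\pm t)\asymp t^{\kappa+1}$ on $(0,t_0]$. Choose $\varepsilon\in(0,\theta)$ with $g(\pm t_0)\ge2\varepsilon t_0$, and put $\eta=\varepsilon t_0$. For $|\beta|\le\varepsilon$ and $t\ge t_0$, convexity of $g$ gives $\Delta\le-\eta$. In this range, uniformly,

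$$Z_-\le-cN+O_p(n^{1/2}),\qquad Z_+\le\max\big[0,\ \max_i\{i-e^\eta NU_{(i)}\}\big].$$

Here the $U_{(i)}$ are the ordered values of the uniform variables $\bar G(X_j-\xi)$, $X_j\ge\xi$. The binomial Chernoff bound gives

$$P\{NU_{(i)}\le e^{-\eta}i\mid N\}\le\exp\{-i(\eta-1+e^{-\eta})\},$$

which is summable in $i$. So long windows contribute at most $O_p(1)=o_p(\sigma_n)$ to either maximum.

*Short windows.* For $|\beta|\le\varepsilon$ and $t\le t_0$, write $\beta=\delta_nu$ and $t=t_ns$. By (6.4) and (6.5),

$$\big|Z_\pm/\sigma_n-\zeta\{us-g_n(s)\}\big|\le B_n(1+s)^{3/4},\qquad g_n(s)=\frac{g(\pm t_ns)}{\delta_nt_n}\asymp s^{\kappa+1}.\tag{6.6}$$

With probability tending to one, the factor $\zeta$ lies between positive constants throughout this range. Uniformly on compact sets of $(u,s)$, it tends to one in probability, and $g_n(s)\to s^{\kappa+1}/(\kappa+1)$.

To prove (i), work on an event of probability close to one on which $B_n$ and the contribution of long windows are bounded. Let $u_0\le u\le\varepsilon/\delta_n$, with $u_0$ large. Taking $s$ to be a small multiple of $u^{1/\kappa}$ in (6.6) gives $x_\pm\ge c\sigma_nu^{1+1/\kappa}$. Also by (6.6), $Z_\pm<0$ on short windows with $s\ge Cu^{1/\kappa}$. Hence

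$$v_\pm\le nat_\pm\le C\sigma_n^2u^{1/\kappa},\qquad x_\pm^2/v_\pm\ge c\,u^{2+1/\kappa}.$$

All these values are excluded when $u_0$ and $n$ are large. For $\beta\ge\varepsilon$, monotonicity gives $x_\pm\ge cn$, while $v_\pm\le n$. These values are excluded too, and (i) follows.

To prove (ii), fix $u$. Almost surely $M_\pm(u)>0$, and the maximizer $T_\pm(u)$ is positive and unique ([14], Lemma 2.6). The bound for long windows and (6.6) then show that $t_\pm/t_n=O_p(1)$. The continuous mapping theorem for maxima and their locations gives, at $a=\theta\pm\delta_nu$,

$$(x_\pm/\sigma_n,\ v_\pm/\sigma_n^2)\to(M_\pm(u),T_\pm(u))$$

in law, jointly for both sides and finitely many $u$. Each limiting pair has a density, by (6.2) and the Cameron–Martin theorem on bounded intervals. So (6.1) yields the finite-dimensional convergence.

By Fubini's theorem and bounded convergence, all moments of the Lebesgue measure of the rescaled set within $[-u_0,u_0]$ converge. Letting $u_0\to\infty$ and using (i) completes the proof. ∎

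REMARK. At high confidence levels, the finite-sample guarantee costs little in the limit. Let $\kappa=1$ and $\alpha\to0$, so that $k_2,k_3\sim2\lambda$ with $\lambda=\log(1/\alpha)$. Almost surely $M_\pm(u)^2/T_\pm(u)\sim u^3/4$ as $u\to\infty$. At a nonpositive argument, each inequality defining $\mathcal C_\infty$ fails with probability at most $\gamma$, by Lemmas 4.1 and 4.2. Hence the measure of $\mathcal C_\infty$ is asymptotic in probability to $2(8\lambda)^{1/3}$.

The limit law in (1.1) has logarithmic tail $-\frac23z^3\{1+o(1)\}$ (see [11]). The interval based on (1.1), with its scale constant known, thus has length asymptotic to $2(6\lambda)^{1/3}$ in the same units. The ratio is $(4/3)^{1/3}\approx1.10$.

**7. The confidence set for DFR.** Now let $r$ be nonincreasing, with $r=\infty$ on $(-\infty,0)$. Redefine $Y(s)=\#\{i:X_i>s\}$, and reverse the signs in (2.2):

$$x_+(a)=\max_{t\ge0}\{e^{-at}N-Y(\xi+t)\},\qquad x_-(a)=\max_{0\le t\le\xi}\{N-e^{-at}Y(\xi-t)\}.$$

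Define $t_\pm,K_\pm,q_\pm,v_\pm$ as before, and put

$$\mathcal C^*=\{a>0:\ G_2(x_+;K_+,1-q_+)>\gamma,\ \ G_1(x_-;K_-,q_-)>\gamma\}.$$

THEOREM 7.1. *Let $F$ be continuous and DFR, with $0<F(\xi)<1$. For every $n$ and $0<\alpha<1$, we have $P\{r(\xi)\in\mathcal C^*\}\ge1-\alpha$. If $\alpha\le\frac14$, the bounds of Theorem 5.3 hold for $\mathcal C^*$ and for every set $\mathcal D$ valid over the DFR class.*

PROOF. Let $a=r(\xi)$, so that (4.2) is reversed. For the units surviving $\xi$, the variables $U_i=e^{-a(X_i-\xi)}$ satisfy $H(u)\ge u$. Lemma 4.1 applies with $x=x_+$ and $p=q_+$.

On the left, suppose $x_->0$. Then $\sigma=\xi-t_-$ minimizes $e^{as}Y(s)$ over $[0,\xi]$, and it is either zero or an observation. Condition on $\sigma$ and $K=Y(\sigma)$, and use the notation of Lemma 4.2. In (4.1) we now have $\psi\le\phi$. The requirement that $\sigma$ beat all later ages is that $k<L$ and $\phi(\sigma_i)\ge i$ for $1\le i\le k$. In the coordinates $z_i=L-\psi(\sigma_i)$, the conditional law of $k$ is proportional to

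$$\pi_k=\frac{(Kq)^{-k}\,Q_k}{(K-k)!},\qquad\text{with }\ d_i=L-\psi(\phi^{-1}(i))\ge L-i.$$

For $k+1<L$, Lemma 3.2 with $y=L$ gives

$$\pi_{k+1}\ge\frac{(K-k)p}{(k+1)q}\cdot\frac{Kp-k-1}{Kp-k}\;\pi_k.$$

The factor is $\rho_{k+1}/\rho_k$ for $\rho_k=(Kp-k)b(k;K,p)$. Since $x_-=Kp-k$, its conditional upper tail is at most $G_1(\,\cdot\,;K,q)$. The two sides combine as in Theorem 4.3.

For the size bounds, note that now $dx_-/d\log a\ge v_-$ and $-dx_+/d\log a\ge v_+$. So Lemma 5.2 holds with the two sides exchanged. The moment bounds in the proof of Theorem 5.3 hold with $a=\theta e^{\mp s}$, and they give the upper bound.

For the lower bound, keep $h$ and $\varepsilon$ as in that proof. If $h>1$, or if $r(\xi+h/\theta)\le\theta e^{-\omega/4}$, replace $r$ by $\min(r,a)$ on $[\xi,\infty)$, for $a\in(\theta e^{-\varepsilon},\theta)$. Otherwise replace it by $\max(r,a)$ on $(-\infty,\xi]$, for $a\in(\theta,\theta e^{\varepsilon})$. The resulting distributions are DFR, and the bounds on $F(I)$ and on the divergence are unchanged. ∎
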